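\documentclass[a4paper]{jpconf}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Masking of a Near-Field Source by Far-Field Sources: the Asymptotic Critical Number in the Fresnel Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sensor array can mistake a curved wavefront for a superposition of plane waves. In this paper we ask how many Far-Field (FF) sources it takes to imitate, and therefore to mask, one Near-Field (NF) source. We consider a uniform linear array of $L$ sensors and an NF source which follows the Fresnel model and spreads over $N$ Fourier beams, with $N\to\infty$ and $N/L\to0$. When the FF directions and complex amplitudes are free, the critical number is asymptotically $\kappa N$, where
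$\kappa=3/20+\arctan(1/2)=0.6136\ldots$
With a fixed fraction of $N$ below $\kappa$, the relative error stays bounded away from zero. With a fixed fraction above $\kappa$, it can be exponentially small in $N$. For known source positions, the worst-case loss in the Cram\'er-Rao Bound (CRB) on the NF signal thus jumps from bounded to exponential. If the total FF power is limited to a fixed multiple $P\ge 2\ln 2$ of the NF power, the critical number becomes $3N/4$. We proceed in two steps. First, we build explicit FF configurations. Then we prove matching lower bounds, with no assumption on the separation of the sources.
\end{abstract}

\section{Introduction}

Boyer, El Korso, Renaux and Marcos \cite{boyer} used Smith's criterion \cite{smith} to find the angle at which one far-field (FF) source can be resolved from one near-field (NF) source. When the NF wavefront is strongly curved, no single plane wave resembles it, whatever the angle. Sufficiently many plane waves do. The mixed scenario therefore has a second limit, which is a number of sources: \emph{how many FF sources are needed to hide an NF source?}

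Three lines of work bear on this question. (1) An NF source at range $r$ and direction $\theta$, seen by an aperture $D$ at wavelength $\lambda$, spreads over about $N=D^2\cos^2\theta/(\lambda r)$ Fourier beams \cite{cui,kosasih}. Hence about $N$ sources on the Fourier grid imitate it. This is the usual measure of its angular sparsity, and it has motivated dedicated NF dictionaries \cite{cui,zhang}. (2) Approximation with free frequencies is usually analyzed through Hankel matrices \cite{beylkin}. The square Hankel matrix of the NF steering vector has about $N/4$ significant singular values, so this rank count leaves a gap of a factor four. (3) A discrete measure with a spectral gap must have a sufficiently dense support \cite{kahane,mitkovski,lev}. These results restrict the size of the amplitudes, so they do not cover tight clusters of strong sources which nearly cancel.

To our knowledge, the critical number has not been determined before. We find it for the array model of \cite{boyer}, when $N\to\infty$ and $N$ is small compared with the number of sensors. It is asymptotically $\kappa N$ for unrestricted amplitudes, where
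\begin{equation}\label{kappa}
\kappa=\int_0^1\min\Big\{\frac{1+\xi}{2},\sqrt{1-\xi^2}\Big\}\,d\xi=\frac3{20}+\arctan\frac12 ,
\end{equation}
and $3N/4$ when the FF power is limited to a fixed multiple, at least $2\ln2$, of the NF power. The two terms of the minimum come from two known effects: the aliasing margin of the trapezoidal rule \cite{trefethen}, and the saturation of polynomials on an equispaced grid \cite{rakhmanov,baik}. Our main task is to prove that no other arrangement of sources does better.

\section{Model setup}

A uniform linear array of $L$ sensors with spacing $d$ receives one NF source and $K$ FF sources. Snapshot $t\in[1:T]$ is
\[
{\bf y}(t)=s_0(t)\,{\bf b}(\omega_0,\phi)+\sum_{k=1}^K s_k(t)\,{\bf a}(\omega_k)+{\bf e}(t),
\]
where ${\bf e}(t)$ is white circular Gaussian noise of variance $\sigma^2$. As in \cite{boyer}, $[{\bf a}(\omega)]_\ell=e^{i\omega\ell}$ and $[{\bf b}(\omega_0,\phi)]_\ell=e^{i(\omega_0\ell+\phi\ell^2)}$ for $\ell\in[0:L-1]$, with $\phi=\pi d^2\cos^2\theta/(\lambda r)>0$. In contrast with \cite{boyer}, the deterministic signals are unknown. With $D=Ld$, the number of beams is $N=\phi L^2/\pi$. In the Fresnel region $r\ge0.62\sqrt{D^3/\lambda}$, and for $d\le\lambda/2$, we have $N=O(\sqrt L)$. The condition $N/L\to0$ is therefore automatic there.

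For a relative power $P\in(0,\infty]$, define the imitation error
\begin{equation}\label{eps}
\varepsilon_K(P)=\inf\Big\{\frac1{\sqrt L}\Big\|{\bf b}-\sum_{k=1}^K\gamma_k{\bf a}(\omega_k)\Big\|\ :\ \omega_k\in\R,\ \gamma_k\in\mathbb C,\ \sum_k|\gamma_k|^2\le P\Big\}.
\end{equation}
The $\omega_k$ may coincide; by continuity, this does not change the infimum.

We use the centered variables
\[
x_\ell=\frac{2\ell-L+1}{L}\in(-1,1),\qquad c=\frac{\phi L^2}{2}=\frac{\pi N}{2},\qquad u_k=\frac L2\big(\omega_k-\omega_0-\phi(L-1)\big).
\]
After removing unimodular factors, the residual in (\ref{eps}) has entries
\begin{equation}\label{res}
\rho_\ell=f(x_\ell)-\sum_{k=1}^K\gamma_ke^{iu_kx_\ell},\qquad f(x)=e^{icx^2/2}.
\end{equation}
Adding $\pi L$ to $u_k$ changes at most the sign of $\gamma_k$. The letter $C$ denotes constants which may change from line to line.

\section{Analytic critical number of FF sources}

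\subsection{Expression of the worst-case Cram\'er-Rao Bound}

Suppose that the source positions are known and distinct, and let ${\bf A}=[{\bf a}(\omega_1)\cdots{\bf a}(\omega_K)]$. The Fisher information matrix of the signals in one snapshot is $\sigma^{-2}[{\bf A}\ {\bf b}]^H[{\bf A}\ {\bf b}]$ \cite{stoica}. A Schur complement gives ${\rm CRB}(s_0(t))=\sigma^2/\|\Pi_{\bf A}^\perp{\bf b}\|^2$, where $\Pi_{\bf A}^\perp$ projects onto the orthogonal complement of the range of ${\bf A}$. Least squares attains this bound. Hence
\begin{equation}\label{crb}
\sup_{\omega_1,\dots,\omega_K}{\rm CRB}(s_0(t))=\frac{\sigma^2}{L}\cdot\frac1{\varepsilon_K(\infty)^2},
\end{equation}
where $\sigma^2/L$ is the bound for the NF source alone.

The error also governs detection. Compare the NF source alone with $K$ FF sources emitting $\gamma_ks_0(t)$. Under the power constraint, the infimum of the Kullback-Leibler divergence between the two observations is $L\,\varepsilon_K(P)^2\sum_t|s_0(t)|^2/\sigma^2$.

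\subsection{Derivation of the upper bounds}\label{upper}

\subsubsection{Splitting of the wavefront:}
We approximate $f$ uniformly on $[-1,1]$, which bounds (\ref{eps}) for every $L$. Fix $\delta\le1/8$ with $1/\delta$ a positive integer. We call a term \emph{negligible} if, for some $\eta>0$ depending only on $\delta$, it is $O(e^{-\eta c})$ uniformly on $[-1,1]$ as $c\to\infty$.

Cut $[-1-\delta,1+\delta]$ into intervals $I$ of length $\delta$ and midpoint $y_I$, and put
\[
f_I(x)=f(x)\sqrt{\frac c{2\pi}}\int_Ie^{-c(x-y)^2/2}\,dy .
\]
By the Gaussian tail bound, $f-\sum_If_I$ is negligible, and
\begin{equation}\label{space}
|f_I(x)|\le e^{-c\,\dist(x,I)^2/2}\qquad(x\in\R).
\end{equation}
A Gaussian integral gives the Fourier transform
\[
\tilde f_I(u)=\int_\R f_I(x)e^{-iux}dx=(1-i)^{-1/2}\int_If(y)\,e^{-iuy}\,e^{-(1+i)(u-cy)^2/(4c)}\,dy .
\]
Since $\Re\{(1+i)(a+ib)^2\}\ge a^2/2-3b^2$ for real $a,b$, we get, for complex $u$,
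\begin{equation}\label{freq}
|\tilde f_I(u)|\le\exp\Big(2|\Im u|+\frac{(\Im u)^2}{c}-\frac{\dist(\Re u,cI)^2}{8c}\Big).
\end{equation}
For any period $\tau>0$ and any complex $\vartheta$, Poisson's formula reads
\begin{equation}\label{poisson}
\sum_{k\in\mathbb Z}e^{ik\vartheta}f_I(x-k\tau)=\frac1\tau\sum_{j\in\mathbb Z}\tilde f_I\Big(\frac{\vartheta+2\pi j}{\tau}\Big)e^{i(\vartheta+2\pi j)x/\tau}.
\end{equation}
Put $\Delta_j=\dist(2\pi j/\tau,cI)$. We will retain only the indices with $\Delta_j\le c\delta^2$. Their number is at most
\begin{equation}\label{kept}
c\delta(1+2\delta)\tau/(2\pi)+1 .
\end{equation}

\subsubsection{Combs of single sources:}
Take $\vartheta=0$ and $\tau=1+|y_I|+2\delta$. For $|x|\le1$ and $k\ne0$ we have $\dist(x-k\tau,I)\ge|k|\delta$. By (\ref{space}), the left side of (\ref{poisson}) is then $f_I$ up to a negligible term. By (\ref{freq}), the discarded part of the right side is negligible. So $f_I$ is reproduced with at most
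\begin{equation}\label{count1}
\frac{c\delta}{\pi}\Big(\frac{1+|y_I|}{2}+O(\delta)\Big)+1
\end{equation}
sources.

The translates $I+k\tau$ are disjoint, so $\sum_k|f_I(x-k\tau)|\le1$. By Parseval's identity, the power of these sources is thus at most $\tau^{-1}\int_\R|f_I|=\delta/\tau$. If this construction is used for every $I$, the total power is at most
\begin{equation}\label{power}
\int_{-1-\delta}^{1+\delta}\frac{dy}{1+\delta+|y|}=2\ln2 .
\end{equation}

\subsubsection{A polynomial isolating one point of a grid:}
The second construction uses a very short period, and suppresses the unwanted translates by polynomial weights. We need an elementary form of the saturation effect of \cite{rakhmanov,baik}.

\begin{lemma}\label{iso}
Let $[k_-:k_+]$ be a grid of $M$ integers containing $[-J:J]$, with $J\ge1$. Put $w_k=(k-k_-)(k_++1-k)$, and let ${\bf 1}_0$ be the indicator of $0$. For every integer $m\ge1$ there is a polynomial $p$ of degree less than $\min(m,M)$ with $|p|\le1$ on the grid and
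\[
\|p-{\bf 1}_0\|_{\ell^2[k_-:k_+]}\le\Big(4m^{-2}\max_{|k|\le J}w_k\Big)^J .
\]
\end{lemma}

\begin{proof}
Consider the difference operator of the discrete Chebyshev polynomials,
\[
(\mathcal Dp)(k)=w_k\,(p(k)-p(k-1))+w_{k+1}\,(p(k)-p(k+1)).
\]
Since $w_{k_-}=w_{k_++1}=0$, it is a symmetric operator on the grid, with quadratic form $\sum w_k|p(k)-p(k-1)|^2$. It maps $k^j$ to $j(j+1)k^j$ plus lower powers. Hence the orthogonal polynomial of degree $j<M$ is an eigenvector with eigenvalue $j(j+1)$.

Let $p$ be the orthogonal projection of ${\bf 1}_0$ on the polynomials of degree less than $\min(m,M)$. Then $\|p\|\le1$ and $\|p-{\bf 1}_0\|\le m^{-2J}\|\mathcal D^J{\bf 1}_0\|$. The vector $\mathcal D^J{\bf 1}_0$ involves only the $w_k$ with $|k|\le J$. If the other weights are set to zero, the operator has norm at most $4\max_{|k|\le J}w_k$.
\end{proof}

\subsubsection{Combs of clusters:}
Put $\delta_1=\delta^4/400$ and $\tau=1/(\delta_1c)$. Take the grid $\{k:|y_I+k\tau|\le1+2\delta\}$, which has $M\le3\delta_1c$ points for large $c$. Set
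\[
J=\lfloor\delta/\tau\rfloor-1,\qquad \beta_I=\sqrt{(1+3\delta)^2-y_I^2},\qquad m=\lceil2(1+\delta)\beta_I/\tau\rceil .
\]
For $|k|\le J$ we have $\tau^2w_k\le(1+3\delta+y_I)(1+3\delta-y_I)=\beta_I^2$. Lemma \ref{iso} therefore gives $\|p-{\bf 1}_0\|\le(1+\delta)^{-2J}$, which is negligible.

Let $p_l$ be the $l$-th forward difference of $p$ at $k_-$. Then $|p_l|\le2^l$, and $p_l=0$ for $l\ge\min(m,M)$. Newton's formula $p(k)=\sum_lp_l\binom{k-k_-}{l}$ can be written, for all $k\in\mathbb Z$, as
\[
p(k)=\frac1{2\pi i}\oint_{|\zeta|=1/2}(1+\zeta)^k\,\Theta(\zeta)\,d\zeta,\qquad \Theta(\zeta)=(1+\zeta)^{-k_-}\sum_lp_l\,\zeta^{-l-1}.
\]
On this circle $|\Theta|\le(3/2)^M4^M\le e^{6\delta_1c}$. In particular $|p(k)|\le2^{|k|}e^{6\delta_1c}$.

In (\ref{poisson}), put $\vartheta=-i\ln(1+\zeta)$, so that $|\vartheta|<1$, and integrate against $\Theta$. We obtain
\begin{equation}\label{cluster}
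\sum_kp(k)f_I(x-k\tau)=\sum_jU_j(x)\,e^{2\pi ijx/\tau},
\end{equation}
where
\[
U_j(x)=\frac1{2\pi i\tau}\oint\tilde f_I\Big(\frac{\vartheta+2\pi j}\tau\Big)e^{i\vartheta x/\tau}\,\Theta(\zeta)\,d\zeta .
\]
The only pole inside the circle is at $0$ and has order at most $m$. Hence $U_j$ is a polynomial of degree less than $m$.

On the left of (\ref{cluster}), the terms on the grid sum to $f_I$ up to a negligible error. Off the grid, and for $|x|\le1$,
\[
\dist(x-k\tau,I)\ge d_k:=|y_I+k\tau|-1-\delta/2\ge\delta,\qquad |k|\tau\le d_k+3\le4d_k/\delta .
\]
Hence $cd_k^2/2\ge c\delta^2/4+c\delta^2|k|\tau/16\ge c\delta^2/4+|k|$. By (\ref{space}), these terms sum to $O(e^{(6\delta_1-\delta^2/4)c})$, which is negligible.

On the right, a discarded index satisfies $|\vartheta/\tau|\le\delta_1c\le\Delta_j/2$. So (\ref{freq}) gives
\[
|U_j(x)|\le c\,\exp\big(10\delta_1c-\Delta_j^2/(32c)\big)\qquad(|x|\le1).
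\]
The discarded terms sum to $O(c\,e^{-\delta^4c/160})$, which is negligible too.

Finally, replace $x$ in each retained $U_j$ by $(e^{ihx}-1)/(ih)$, which tends to $x$ uniformly as $h\to0$. Each retained term becomes a sum of $m$ plane waves with real frequencies, and the added error is as small as we wish. Multiplying (\ref{kept}) by $m$, we see that $f_I$ is reproduced, up to a negligible error, with at most
\begin{equation}\label{count2}
\frac{c\delta}\pi\big(\beta_I+O(\delta)\big)+C_\delta
\end{equation}
sources, where $C_\delta$ does not depend on $c$.

\subsection{Derivation of the lower bounds}\label{lower}

Throughout this subsection we consider a sequence of configurations, indexed by $n$, such that
\begin{equation}\label{seq}
c\to\infty,\qquad c/L\to0,\qquad K\le\alpha N=2\alpha c/\pi,\qquad \|\rho\|^2/L\to0,
\end{equation}
with $\alpha\le1$ fixed. We prove that $\alpha\ge\kappa$, and that $\alpha\ge3/4$ if the power is bounded. We take $|u_k|\le\pi L/2$ and $n$ large, and we often omit the index $n$.

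\subsubsection{Localization in frequency:}
For a vector $y\in\mathbb C^L$ put $\hat y(u)=\frac2L\sum_\ell y_\ell e^{-iux_\ell}$. The function $|\hat y|^2$ has period $\pi L$, and its integral over a period is $4\pi\|y\|^2/L$. We measure the residual near the frequency $c\xi$ by
\[
W_n(\xi)=\sqrt c\int_\R\frac{|\hat\rho(c\xi+t)|}{1+t^2}\,dt\qquad(|\xi|<1),
\]
and set $W_n(\xi)=0$ for $|\xi|\ge1$. By the Cauchy-Schwarz inequality, $\int W_n\le\pi\sqrt{8\pi}\,\|\rho\|/\sqrt L\to0$. So $W_n(\Xi)\to0$ in probability for any random variable $\Xi$ with a bounded density.

Call \emph{beampattern} a function of the form $\sum_\ell g_\ell e^{itx_\ell}$.

\begin{lemma}\label{loc}
Let $\xi_n\to\xi\in(-1,1)$ with $W_n(\xi_n)\to0$. Let $G_n$ be beampatterns which converge pointwise to $G$ and satisfy $|G_n(t)|\le C/(1+t^2)$ for $|t|\le\pi L/2$. Then
\[
\sqrt c\,e^{ic\xi_n^2/2}\sum_k\gamma_kG_n(u_k-c\xi_n)\longrightarrow\sqrt{\frac i{2\pi}}\int_\R G(t)e^{-i\xi t}\,dt .
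\]
\end{lemma}

\begin{proof}
Write $\hat f$ for the transform of the vector $(f(x_\ell))_\ell$. By orthogonality and (\ref{res}),
\[
\sum_k\gamma_kG_n(u_k-c\xi_n)=\frac1{2\pi}\int_{-\pi L/2}^{\pi L/2}G_n(t)\,(\hat f-\hat\rho)(c\xi_n+t)\,dt .
\]
After multiplication by $\sqrt c$, the part containing $\hat\rho$ is $O(W_n(\xi_n))$.

By van der Corput's lemma \cite[Lemma 4.8]{zeta}, a sum $\sum e^{i\varphi(\ell)}$ over an interval differs from the corresponding integral by $O(1)$ when $\varphi'$ is monotone and $|\varphi'|\le3\pi/2$. Thus, uniformly for $|u|\le\pi L/2$,
\[
\hat f(u)=\frac{e^{-iu^2/(2c)}}{\sqrt c}\int_{\sqrt c\,(-1-u/c)}^{\sqrt c\,(1-u/c)}e^{iy^2/2}\,dy+O(1/L).
\]
It follows that $\sqrt c\,|\hat f|\le C$ on $\R$, and that $\sqrt c\,e^{ic\xi_n^2/2}\hat f(c\xi_n+t)\to\sqrt{2\pi i}\,e^{-i\xi t}$ for each $t$. Dominated convergence ends the proof.
\end{proof}

We will observe the configuration from a random frequency $c\,\Xi$ and take a limit in law, a device familiar from two-scale energy bounds \cite{sandier}. The following remark connects such limits with Lemma \ref{loc}.

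\medskip\noindent{\bf Selection rule.} \emph{Suppose that random elements $X_n(\Xi)$ of a separable metric space converge in law. Then every point in the support of the limit law is the limit, along a subsequence, of values $X_n(\xi_n)$ with $W_n(\xi_n)\to0$.}

\medskip\noindent Indeed, each ball around such a point contains $X_n(\Xi)$ with probability bounded below for large $n$, whereas $W_n(\Xi)\to0$ in probability.

\subsubsection{An extremal trigonometric polynomial:}
We complete the FF frequencies by $L-K$ real \emph{free zeros} $v_j$, and set
\[
Q(u)=Q_0\prod_{k=1}^K\sin\frac{u-u_k}L\ \prod_{j=1}^{L-K}\sin\frac{u-v_j}L .
\]
The $v_j$ are chosen to minimize the maximum modulus of the product on $\R$, which is possible by compactness. The constant $Q_0>0$ is then chosen so that $\max_\R|Q|=1$. Let $V_Q$ consist of the points $v_j+\pi L\mathbb Z$.

Chebyshev's alternation argument shows that $|Q|$ reaches $1$ between any two consecutive free zeros $v\le v'$. Suppose that it does not. Then $v'-v<\pi L$, and the factor
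\[
\sin\frac{u-v}L\,\sin\frac{u-v'}L=\frac12\Big(\cos\frac{v'-v}L-\cos\frac{2u-v-v'}L\Big)
\]
is positive wherever $|Q|=1$. Moving $v$ and $v'$ slightly apart, with $v+v'$ fixed, subtracts a small positive constant from this factor. This lowers the maximum, a contradiction.

Since $Q(Lu)$ is a real trigonometric polynomial of degree $L$, we have $|Q(z)|\le e^{|\Im z|}$. We also have the Bernstein-Szeg\H o inequality $Q'^2+Q^2\le1$ on $\R$ \cite[Section 5.1]{borwein}. A zero is therefore at distance at least $\pi/2$ from any point where $|Q|=1$. Consequently \emph{the free zeros are at least $\pi$ apart}, however the FF sources are placed.

For $y=\Im z>0$ put
\[
F(z)=i\,\frac{Q'(z)}{Q(z)}=\lim_{R\to\infty}\sum_{Q(w)=0,\ |w|\le R}\frac{i}{z-w},
\]
where zeros are counted with multiplicity. Then $\Re F=A+B$, where $A$ is the sum of $y/|z-w|^2$ over the points $u_k+\pi L\mathbb Z$, and $B$ is the same sum over $V_Q$. We have
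\begin{equation}\label{ABF}
A(z)\le\frac Ky+\frac KL,\qquad B(z)\le1+\frac2y,\qquad |F(z)-1|\le\frac{\pi(K+1)}y .
\end{equation}
The first bound follows from $|\cot((z-u_k)/L)|\le\coth(y/L)\le1+L/y$. The second follows from the separation, by comparison with an integral.

For the third, let $t/\pi+D_Q(t)$ be the signed number of zeros in $(0,t]$. The function $D_Q$ has period $\pi L$. A half-open interval of length $l\le\pi L$ contains at most $K+l/\pi+1$ zeros. Applying this to $(0,t]$ and to $(t,\pi L]$ gives $|D_Q|\le K+1$. Integration by parts gives $F(z)-1=-i\int D_Q(t)(z-t)^{-2}dt$, and the bound follows.

\subsubsection{A global inequality:}
For $\Re F\ge0$ and $\Im t\ge0$ define
\[
h(F,t)=\Re F+\Im t-\big|\Re\sqrt{F^2-t^2}\big| .
\]
The identity $(\Re\sqrt w)^2=(|w|+\Re w)/2$ and the triangle inequality give $(\Re\sqrt{F^2-t^2})^2\le(\Re F)^2+(\Im t)^2$. So $h\ge0$. Moreover, $|\Re\sqrt w|$ is continuous and subharmonic on $\mathbb C$: it is nonnegative, vanishes on $(-\infty,0]$ and is harmonic elsewhere.

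Fix $Y\ge1$ and $S\ge10$. The function $t\mapsto h(F(ct+iY),t)$ is nonnegative and superharmonic in the upper half-plane, and continuous up to the boundary. Its value at $iS$ is therefore at least the Poisson integral of its boundary values. The function $B(ct+iY)$ is bounded and harmonic, so it equals its Poisson integral. Let $\Xi$ have the Cauchy density $S/(\pi(S^2+\xi^2))$, and put $z_0=i(cS+Y)$. Subtracting the two relations gives
\[
A(z_0)+\E\big\{B(c\,\Xi+iY)-h(F(c\,\Xi+iY),\Xi)\big\}\ \ge\ \big|\Re\sqrt{S^2+F(z_0)^2}\big|-S .
\]
By (\ref{seq}) and (\ref{ABF}), $|F(z_0)-1|\le3/S$ and $A(z_0)\le2\alpha/(\pi S)+K/L$. Expanding the square root, we obtain
\begin{equation}\label{global}
\frac{2\alpha}{\pi S}+\frac KL+\E\big\{B(c\,\Xi+iY)-h(F(c\,\Xi+iY),\Xi)\big\}\ \ge\ \frac1{2S}-\frac C{S^2},
\end{equation}
with an absolute constant $C$. This inequality does not use the smallness of the residual. We now use it to bound the expectation.

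\subsubsection{A local inequality:}
Let $\mathcal K$ be the set of pairs $(q,V)$ with the following properties.
\begin{itemize}
\item The function $q$ is entire and real on $\R$, with $|q(z)|\le e^{|\Im z|}$. Either $q\equiv0$ or all its zeros are real.
\item The set $V\subset\R$ consists of zeros of $q$ which are at least $\pi$ apart. Between any two of them, $|q|$ reaches $1$.
\end{itemize}
We use locally uniform convergence for $q$, and vague convergence of counting measures for $V$. By the theorems of Montel and Hurwitz, $\mathcal K$ is compact and metrizable. On $\R\times\mathcal K$ define
\[
\Phi_Y(\xi,q,V)=B_Y(V)-h\Big(i\frac{q'(iY)}{q(iY)},\xi\Big),\qquad B_Y(V)=\sum_{v\in V}\frac Y{Y^2+v^2},
\]
where the term $h$ is omitted if $q\equiv0$. For $q\not\equiv0$, Hadamard's factorization gives $\Re\{iq'(iY)/q(iY)\}\ge B_Y(V)\ge0$, so this term is well defined. The function $B_Y$ is continuous and $h\ge0$. Hence $\Phi_Y$ is upper semicontinuous, and $\Phi_Y\le3$ for $Y\ge1$.

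Put
\[
\Gamma(\xi)=\max\Big\{0,\ \sqrt{1-\xi^2}-\frac{1+|\xi|}2\Big\}\quad(|\xi|\le1),\qquad\Gamma(\xi)=0\quad(|\xi|>1).
\]

\begin{lemma}\label{local}
Let $(\xi,q,V)\in\R\times\mathcal K$. If $|\xi|<1$, assume that
\begin{equation}\label{orth}
\int_\R\frac{q(t)\,e^{-i\xi t}}{(t-v)(t-v')}\,dt=0\qquad\mbox{for all distinct }v,v'\in V .
\end{equation}
Then $\limsup_{Y\to\infty}\Phi_Y(\xi,q,V)\le\Gamma(\xi)$.
\end{lemma}

\begin{proof}
We use two classical facts \cite{titchmarsh,levin}. Let $g\in L^2$ be nonzero with compact support, and let $[a,b]$ be the smallest interval containing that support. Put $\Psi(z)=\int g(x)e^{izx}dx$. First, the upper limits of $Y^{-1}\ln|\Psi(iY)|$ and $Y^{-1}\ln|\Psi(-iY)|$ are $-a$ and $b$. Second, $\Psi$ has $(b-a)R/\pi+o(R)$ zeros in $|z|\le R$.

If $V$ is finite, then $\Phi_Y\le B_Y(V)\to0$. So let $V$ be infinite, which forces $q\not\equiv0$. The function $y-\ln|q(z)|$ is nonnegative and harmonic for $y=\Im z>0$. By the Herglotz representation,
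\[
\ln|q(z)|=sy-\int\frac{y\,d\mathfrak m(t)}{|z-t|^2},\qquad i\frac{q'(z)}{q(z)}=s-\int\frac{d\mathfrak m(t)}{(t-z)^2},
\]
for some $s\le1$ and some measure $\mathfrak m\ge0$ with $\int d\mathfrak m/(1+t^2)<\infty$. By dominated convergence, $iq'(iY)/q(iY)\to s$ and $Y^{-1}\ln|q(\pm iY)|\to s$. In particular $0\le\limsup B_Y(V)\le s$.

If $s\le|\xi|$, then $h(s,\xi)=s$, and so $\limsup\Phi_Y\le0$.

Suppose now that $s>|\xi|$, so that (\ref{orth}) applies. Fix $v'\in V$. By the Paley-Wiener theorem and the first fact,
\[
\frac{q(z)}{z-v'}=\int_{-s}^sg(x)e^{izx}dx,
\]
where $g\in L^2$ and $[-s,s]$ is the smallest interval containing its support. For $v\in V\setminus\{v'\}$ put $g_v(x)=\int_{-s}^xg(y)e^{ivy}dy$. This continuous function vanishes at both $-s$ and $s$. Integration by parts gives
\[
\frac{q(z)}{(z-v)(z-v')}=-i\int_{-s}^sg_v(x)e^{-ivx}e^{izx}dx .
\]
By Fourier inversion, (\ref{orth}) says that $g_v(\xi)=0$. Therefore the two functions
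\[
\int_{-s}^\xi g(x)e^{izx}dx\qquad\mbox{and}\qquad\int_\xi^sg(x)e^{izx}dx
\]
both vanish on $V\setminus\{v'\}$. Neither is identically zero, because $|\xi|<s$. The shorter of the two intervals has length $s-|\xi|$. By the second fact, $V$ has at most $(s-|\xi|)R/\pi+o(R)$ points in $[-R,R]$. Partial summation then gives $\limsup B_Y(V)\le(s-|\xi|)/2$.

Since $h(s,\xi)=s-\sqrt{s^2-\xi^2}$, we conclude that
\[
\limsup_{Y\to\infty}\Phi_Y\le\sqrt{s^2-\xi^2}-\frac{s+|\xi|}2 .
\]
The right side increases with $s$, and $s\le1$. It is thus at most $\Gamma(\xi)$.
\end{proof}

\subsubsection{Passage to the limit:}
Keep $S$ fixed, and put
\[
X_n(\xi)=\big(\xi,\ Q(c\xi+\cdot),\ V_Q-c\xi\big)\in\R\times\mathcal K .
\]
The expectation in (\ref{global}) is $\E\,\Phi_Y(X_n(\Xi))$. Since $\mathcal K$ is compact, a subsequence of $X_n(\Xi)$ converges in law to some $X$, whose first coordinate has the law of $\Xi$. This subsequence does not depend on $Y$.

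We check (\ref{orth}) at any point $(\xi,q,V)$ of the support with $|\xi|<1$. By the selection rule, this point is a limit of points $X_n(\xi_n)=(\xi_n,q_n,V_n)$ with $W_n(\xi_n)\to0$. Given distinct $v,v'\in V$, choose $v_n,v_n'\in V_n$ converging to them, and set
\[
G_n(t)=\frac{q_n(t)\cos(t/L)}{L^2\sin((t-v_n)/L)\,\sin((t-v_n')/L)} .
\]
For large $n$, the points $v_n$ and $v_n'$ are distinct modulo $\pi L$. So $G_n$ is a constant times a product of $L-1$ factors $\sin((t-w)/L)$, and is therefore a beampattern. Only free zeros were removed, so $G_n(u_k-c\xi_n)=0$ for every $k$.

By the maximum principle, $G_n(t)\to q(t)/((t-v)(t-v'))$ locally uniformly. Also, $|q_n|\le1$ on $\R$, and $|L\sin(t/L)|\ge|t|/2$ for $|t|\le0.6\pi L$. Together these give $|G_n(t)|\le C/(1+t^2)$ for $|t|\le\pi L/2$. Lemma \ref{loc} now yields (\ref{orth}).

Thus Lemma \ref{local} applies to $X$ almost surely. We use upper semicontinuity as $n\to\infty$, and then Fatou's lemma for $3-\Phi_Y$ as $Y\to\infty$ through the integers. This gives
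\[
\limsup_{Y\to\infty}\ \limsup_{n\to\infty}\ \E\,\Phi_Y(X_n(\Xi))\ \le\ \E\,\Gamma(\Xi)\ \le\ \frac2{\pi S}\int_0^1\Gamma(\xi)\,d\xi .
\]
Insert this in (\ref{global}), multiply by $\pi S/2$, and let $S\to\infty$. We obtain
\begin{equation}\label{low1}
\alpha\ \ge\ \frac\pi4-\int_0^1\Gamma(\xi)\,d\xi=\int_0^1\min\Big\{\frac{1+\xi}2,\sqrt{1-\xi^2}\Big\}d\xi=\kappa .
\end{equation}

\subsubsection{The case of bounded power:}
We use a version of the classical density condition for a spectral gap \cite{kahane,mitkovski,lev}, and include its short proof by Jensen's formula.

\begin{lemma}\label{gap}
Let $\nu\ne0$ be a complex measure on a locally finite set $\Lambda\subset\R$ with $0\notin\Lambda$ and $\int d|\nu|/(1+t^2)<\infty$. If its Fourier transform vanishes on an open interval of length $2a$, then
\[
\liminf_{R\to\infty}\frac1R\sum_{t\in\Lambda}\ln^+\frac R{|t|}\ \ge\ \frac{2a}\pi .
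\]
\end{lemma}

\begin{proof}
Center the interval by a modulation. Then multiply $\nu$ by $(\sin bt/(bt))^2$, where $b>0$ is small and chosen so that some atom survives. We get a finite measure $\nu'\ne0$ whose transform vanishes on $(-a',a')$, with $a'=a-2b$.

The function $H(z)=\int d\nu'(t)/(t-z)$ is meromorphic and not identically zero. Its poles are simple and lie in $\Lambda$. For $\Im z>0$ we have $1/(t-z)=i\int_0^\infty e^{-ix(t-z)}dx$, and a similar formula holds for $\Im z<0$. Hence $|H(z)|\le Ce^{-a'|\Im z|}/|\Im z|$. For $R\ge1$, the mean of $\ln|H|$ on $|z|=R$ is therefore at most $C-2a'R/\pi$. By Jensen's formula, it is at least $-C-\sum_\Lambda\ln^+(R/|t|)$. Let $R\to\infty$, and then $b\to0$.
\end{proof}

Assume (\ref{seq}) and $\sum|\gamma_k|^2\le P<\infty$. Let $\Xi$ now be uniform on $(-1,1)$. Let $\mu_n(\xi)$ be the counting measure of the $K$ points $u_k-c\xi$, and put
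\[
Z_n(\xi)=\sqrt c\sum_k\frac{|\gamma_k|}{1+(u_k-c\xi)^2}.
\]
For every measurable $\chi\ge0$,
\begin{equation}\label{means}
\E\int\chi\,d\mu_n(\Xi)\le\frac K{2c}\int\chi\le\frac\alpha\pi\int\chi,\qquad \E\,Z_n(\Xi)\le\frac\pi2\sqrt{\frac{KP}c}\le C .
\end{equation}
So the laws of $(\Xi,\mu_n(\Xi),Z_n(\Xi))$ are tight, for the vague topology on locally finite counting measures. Let $(\Xi,\mu,Z)$ be a limit in law along a subsequence. The bound $\E\int\chi\,d\mu\le(\alpha/\pi)\int\chi$ holds for continuous $\chi\ge0$ with compact support. By monotone convergence it holds for $\chi(t)=\ln^+(R/|t|)$, whose integral is $2R$. In particular, almost surely $\mu$ has no atom at $0$.

Take a point $(\xi,\mu,Z)$ of the support with $|\xi|<1$ and $\mu(\{0\})=0$, and choose $\xi_n$ by the selection rule. Let $\nu_n$ be the measure with masses $\sqrt c\,e^{ic\xi_n^2/2}\gamma_k$ at the points $u_k-c\xi_n$. Since $Z_n(\xi_n)$ is bounded, a subsequence of $\nu_n/(1+t^2)$ converges weak-$*$ to a finite measure $\nu/(1+t^2)$. The measure $\nu$ is carried by the support of $\mu$.

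For $g\in C_c^\infty(-1,1)$, put $G_n(t)=\frac2L\sum_\ell g(x_\ell)e^{itx_\ell}$. These beampatterns converge locally uniformly to $G(t)=\int g(x)e^{itx}dx$. Three summations by parts give $|G_n(t)|\le C(1+|t|)^{-3}$ on $|t|\le3\pi L/4$, an interval which carries $\nu_n$. Lemma \ref{loc} and Fourier inversion then give
\[
\int G\,d\nu=\lim_n\int G_n\,d\nu_n=\sqrt{2\pi i}\;g(\xi).
\]
So $\nu\ne0$, and its transform $\int e^{itx}d\nu(t)$ vanishes, as a distribution, on $(-1,\xi)$ and on $(\xi,1)$. One of these intervals has length $1+|\xi|$. Lemma \ref{gap} and Fatou's lemma yield $\E\{1+|\Xi|\}/\pi\le2\alpha/\pi$, that is,
\begin{equation}\label{low2}
\alpha\ge3/4 .
\end{equation}

\subsection{Analytic expression of the critical number}

The two functions in (\ref{kappa}) cross at $\xi=3/5$. The integral is therefore
\[
\frac{39}{100}+\frac12\Big(\arccos\frac35-\frac{12}{25}\Big)=\frac3{20}+\arctan\frac12 .
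\]
We can now collect the results.

\begin{theorem}
Fix $P\in[2\ln2,\infty]$, and put
\[
\kappa_P=\frac3{20}+\arctan\frac12\quad\mbox{if }P=\infty,\qquad\kappa_P=\frac34\quad\mbox{if }P<\infty .
\]
For each positive $\alpha\ne\kappa_P$ there is $\eta=\eta(\alpha,P)>0$ with the following property.
\begin{enumerate}
\item[(i)] If $\alpha<\kappa_P$, then $\varepsilon_K(P)\ge\eta$ whenever $K\le\alpha N$ and $1/\eta\le N\le\eta L$.
\item[(ii)] If $\alpha>\kappa_P$, then $\varepsilon_K(P)\le e^{-\eta N}$ whenever $K\ge\alpha N$ and $N\ge1/\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) failed for every $\eta=1/n$, we would have a sequence satisfying (\ref{seq}) and the power constraint. This contradicts (\ref{low1}) if $P=\infty$, and (\ref{low2}) if $P<\infty$.

For (ii) with $P=\infty$, use on each interval $I$ the cheaper of the constructions (\ref{count1}) and (\ref{count2}). Since $c/\pi=N/2$, the Riemann sum over $I$ gives at most $(\kappa+o(1))N+C_\delta$ sources, where $o(1)\to0$ as $\delta\to0$. For finite $P$, use (\ref{count1}) on every interval. This gives at most $(3/4+o(1))N+C_\delta$ sources, of total power at most $2\ln2$ by (\ref{power}). In both cases, fix $\delta$ so small that the count is below $\alpha N$ for large $N$. The error is negligible in the sense of Section \ref{upper}.
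\end{proof}

By (\ref{crb}), in the range (i) with $P=\infty$, the FF sources multiply the CRB on the NF signal by at most $\eta^{-2}$, wherever they lie. In the range (ii), the worst-case factor is at least $e^{2\eta N}$. Moreover, let $N\to\infty$ and $N/L\to0$, with $K/N$ tending to a value strictly between $\kappa$ and $3/4$. Then imitation with vanishing error is possible, but only if the total FF power tends to infinity.

\section{Numerical illustrations}

The values in this section are evaluations of the closed forms. They are not simulations, and the theorem does not quantify the finite-size corrections.

Take $L=4096$ sensors, $\lambda=1$ mm, $d=\lambda/2$ and an NF source at broadside. The aperture is $2.048$ m and the Fresnel region starts near $57$ m. Table \ref{tab} gives the leading-order counts at three ranges.

\begin{table}[h]
\caption{Leading-order number of FF sources that imitate one NF source.}\label{tab}
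\begin{center}
\begin{tabular}{cccc}
\hline
Range $r$ & Fourier beams, $N$ & Bounded power, $3N/4$ & Free amplitudes, $\kappa N$\\
\hline
$60$ m & $69.9$ & $52.4$ & $42.9$\\
$120$ m & $35.0$ & $26.2$ & $21.4$\\
$240$ m & $17.5$ & $13.1$ & $10.7$\\
\hline
\end{tabular}
\end{center}
\end{table}

The construction also shows where the sources go. Let $\xi\in[-1,1]$ label the band of spatial frequencies occupied by the NF source. In the central part $|\xi|<3/5$, it places $0.39N$ single sources, whose density rises from $0.5$ per beam at the center to $0.8$ at the ends. In the outer part, it places about $0.224N$ sources in tight clusters, with a mean density which falls from $0.8$ per beam to $0$.

\section{Conclusion}

We have determined, to leading order, how many FF sources are needed to mask an NF source on a uniform linear array, in the Fresnel model with $N\to\infty$ and $N/L\to0$. The answer is $(3/20+\arctan(1/2))N$ for free amplitudes, and $3N/4$ for a fixed relative power of at least $2\ln2$. This limit complements the angular one of \cite{boyer}: with a fixed fraction of $N$ below $\kappa$ and known positions, the NF signal can be estimated with a bounded loss and with no angular separation. The lower bounds rely on compactness and give no numerical value for that loss. The behavior at the critical fraction itself, and the case where $N$ is comparable to $L$, are not treated here.

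\section*{References}
\begin{thebibliography}{99}
\bibitem{boyer} Boyer R, El Korso M N, Renaux A and Marcos S 2013 Coexistence of near-field and far-field sources: the angular resolution limit, arXiv:1304.0857
\bibitem{smith} Smith S T 2005 Statistical resolution limits and the complexified Cram\'er-Rao bound {\it IEEE Trans. Signal Process.} {\bf 53} 1597
\bibitem{cui} Cui M and Dai L 2022 Channel estimation for extremely large-scale MIMO: far-field or near-field? {\it IEEE Trans. Commun.} {\bf 70} 2663
\bibitem{kosasih} Kosasih A, Demir \"O T, Kolomvakis N and Bj\"ornson E 2024 Spatial frequencies and degrees of freedom: their roles in near-field communications, arXiv:2407.07448
\bibitem{zhang} Zhang X, Zhang H and Eldar Y C 2022 Near-field sparse channel representation and estimation in 6G wireless communications, arXiv:2212.13527
\bibitem{beylkin} Beylkin G and Monz\'on L 2005 On approximation of functions by exponential sums {\it Appl. Comput. Harmon. Anal.} {\bf 19} 17
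\bibitem{kahane} Kahane J-P and Mandelbrojt S 1958 Sur l'\'equation fonctionnelle de Riemann et la formule sommatoire de Poisson {\it Ann. Sci. \'Ecole Norm. Sup.} {\bf 75} 57
\bibitem{mitkovski} Mitkovski M and Poltoratski A 2010 P\'olya sequences, Toeplitz kernels and gap theorems {\it Adv. Math.} {\bf 224} 1057
\bibitem{lev} Lev N and Olevskii A 2015 Quasicrystals and Poisson's summation formula {\it Invent. Math.} {\bf 200} 585; 2017 Fourier quasicrystals and discreteness of the diffraction spectrum {\it Adv. Math.} {\bf 315} 1
\bibitem{trefethen} Trefethen L N and Weideman J A C 2014 The exponentially convergent trapezoidal rule {\it SIAM Rev.} {\bf 56} 385
\bibitem{rakhmanov} Rakhmanov E A 2007 Bounds for polynomials with a unit discrete norm {\it Ann. of Math.} {\bf 165} 55
\bibitem{baik} Baik J, Kriecherbauer T, McLaughlin K T-R and Miller P D 2007 {\it Discrete Orthogonal Polynomials: Asymptotics and Applications} (Princeton University Press)
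\bibitem{stoica} Stoica P and Moses R 2005 {\it Spectral Analysis of Signals} (Prentice Hall)
\bibitem{zeta} Titchmarsh E C 1986 {\it The Theory of the Riemann Zeta-Function} 2nd edn (Oxford University Press)
\bibitem{sandier} Sandier E and Serfaty S 2012 From the Ginzburg-Landau model to vortex lattice problems {\it Commun. Math. Phys.} {\bf 313} 635
\bibitem{borwein} Borwein P and Erd\'elyi T 1995 {\it Polynomials and Polynomial Inequalities} (Springer)
\bibitem{titchmarsh} Titchmarsh E C 1926 The zeros of certain integral functions {\it Proc. London Math. Soc.} (2) {\bf 25} 283
\bibitem{levin} Levin B Ya 1996 {\it Lectures on Entire Functions} (American Mathematical Society)
\end{thebibliography}

\end{document}
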